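\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Predicting the Information Processing Capacity of Systems with Random Analytic Readouts: One Equation for the Error Exponent of Every Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Processing Capacity (IPC) describes what a physical system can compute, but it is usually measured rather than predicted. We show that at low noise it can be predicted, on a logarithmic scale, for a large class of stationary systems. We assume that the $K$ readouts have uncorrelated noise and depend analytically on a fixed number of hidden parameters, drawn independently from a density bounded above and below. The input distribution and the dependence on the inputs are arbitrary. We prove that for each target function the error $1-C$ is given with high probability by the solution of one deterministic equation, up to an arbitrarily small relative change of $K$ and a factor $S^{o(1)}$. Here $S$ bounds the signal-to-noise ratio on a complex neighbourhood of the parameter set, $K\to\infty$, and $\log S\gg\log^2K$. The underlying bounds are non-asymptotic and require no Gaussianity or concentration hypothesis. We solve the equation for homogeneous systems with a stretched-exponential kernel spectrum. For these systems, at sufficiently low noise, $K$ random readouts reach the same worst-case error exponent as the best $K$ functions. Finally, we show that analyticity cannot be weakened to smoothness, and that the scalar equation used in high-dimensional theory can be wrong by a power of $S$.
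\end{abstract}

\section{Introduction}

Many physical computing systems are used as Extreme Learning Machines: a fixed device transforms the inputs, and only a linear combination of its readouts is trained \cite{markovic,huang}. The readouts often share one physical mechanism and differ through a few untrained parameters, such as a detuning, a detector position or a weight vector. Before building such a device, one would like to know which tasks it will solve, and how accurately.

The Information Processing Capacity makes this question precise. It was introduced for dynamical systems in \cite{dambre} and studied under sampling noise in \cite{hu}. Uma Ramachandran and Massar \cite{source} recently developed it for stationary systems. They showed that the capacities $C(y_l,X)$ over an orthonormal basis add up to at most the number $K$ of readouts, and to strictly less in the presence of noise. They also measured how a photonic system distributes this total. Further methods of measurement appear in \cite{kotoku,benavoli}. The sum rule, however, does not determine which functions receive the capacity, and the total need not track the performance on a given task \cite{source}.

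Predictions of individual errors exist in the theory of random features and kernel regression, where they take the form of a scalar self-consistent equation \cite{sollich,simon}. The rigorous results \cite{derezinski,cheng,defilippis} assume that the random feature vector concentrates like a high-dimensional Gaussian vector. This cannot be expected of a readout controlled by a few parameters. Without concentration, general bounds for independent features lose a logarithmic factor in $K$ \cite{bach}, which can be removed by selecting the features \cite{dku,bsu}. Such losses matter for analytic systems. Their errors typically decay like $\exp(-cK^\alpha)$, so even a constant factor in $K$ changes the exponent. Exact exponents are known from potential theory in particular situations, for instance for polynomials in one variable \cite{rakhmanov} and for optimally placed points in several variables \cite{bbw}.

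In this work we determine the error exponents of systems whose readouts depend analytically on a fixed number of independent random parameters. The parameters must have a density bounded above and below, and the noise must be uncorrelated between readouts. Nothing else is assumed about the physics of the device, the inputs or the task.

The first contribution, and the main one, is Theorem~\ref{thm:main}. We associate with the system a deterministic operator $\Gamma_n$, the solution of the self-consistent equation \eqref{eq:sc}. For each normalized target $y$, with high probability,
\begin{equation}
e^{-\Lambda}\,\langle y,\Gamma_{(1+\epsilon)K}\,y\rangle\;\le\;1-C(y,X)\;\le\;e^{\Lambda}\,\langle y,\Gamma_{(1-\epsilon)K}\,y\rangle .
\label{eq:intro}
\end{equation}
The upper bound holds for all targets at once. If $S$ bounds the signal-to-noise ratio on a complex neighbourhood of the parameter set, then $\Lambda=o(\log S)$ when $\epsilon$ is fixed, $K\to\infty$ and $\log S\gg\log^2K$. An equation of the form \eqref{eq:sc} was obtained by Malzahn and Opper \cite{malzahn} as a replica approximation for Gaussian process regression. To our knowledge, its validity for general analytic features has not been established before.

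The second contribution consists of consequences of \eqref{eq:intro}. We bound the mean total capacity from both sides. For homogeneous systems whose kernel eigenvalues decay as a stretched exponential, we obtain the error exponent of every task explicitly, including at zero noise. At sufficiently low noise the capacity profile of these systems is a sharp step, and random readouts attain the optimal worst-case exponent.

The third contribution is a pair of examples that delimit the result. The first shows that \eqref{eq:intro} fails for smooth readouts. The second shows that the logarithm of the error can fluctuate on the scale $\log S/\log K$, which is the scale of the $S$-dependent part of $\Lambda$ up to a factor $\log\log K$. It also shows that \eqref{eq:sc} cannot be replaced by the scalar equation.

The proof rests on showing that only a few readouts can have a large individual influence on an analytic system. We combine this with a dimension count in the spirit of Landau's density theorem \cite{landau}. The analytic tools come from pluripotential theory \cite{bt,kolodziej} and from the theory of bounded mean oscillation \cite{jn,brudnyi}.

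\section{Principles}

\subsection{Model of a system with random readouts}

Following \cite{source}, the input $u$ is drawn from a distribution $p(u)$, and $\mathcal H$ is the separable Hilbert space of square integrable functions of $u$. We allow complex values, which changes nothing for real readouts and targets. Scalar products are linear in the second argument, $aa^*$ is the operator $f\mapsto a\langle a,f\rangle$, and $\preceq$ is the order on self-adjoint operators.

The readouts are
\begin{equation}
X_j=F(u;\theta_j)+\nu_j,\qquad j=1,\dots,K,
\end{equation}
where $\theta_j$ is a hidden parameter and $\nu_j$ is noise. We make three assumptions.

\begin{enumerate}
\item[(A1)] \textbf{Random parameters.} The set $Q\subset\mathbb R^d$ is a finite union of closed unit cubes of the integer lattice. The $\theta_j$ are independent, and their law $\mu$ has a density on $Q$ with values in $[1/M,M]$.
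\item[(A2)] \textbf{Uncorrelated noise.} Given the parameters, the $\nu_j$ have mean zero at each input and are mutually uncorrelated. Their variances, averaged over the inputs, are $\sigma^2(\theta_j)>0$.
\item[(A3)] \textbf{Analyticity.} The normalized response $a(\theta)=F(\cdot\,;\theta)/\sigma(\theta)\in\mathcal H$ extends holomorphically to $\Omega=\{z\in\mathbb C^d:\dist(z,Q)<r\}$, and $\|a(z)\|^2\le S$ on $\Omega$.
\end{enumerate}

We put $\kappa=\log(1+S)$. Probabilities and expectations $E$ refer to the hidden parameters. In Sections~\ref{sec:main}--\ref{sec:proof}, all constants, including those implied by $O(\cdot)$ and by the words ``small'' and ``large'', depend only on $Q$, $M$ and $r$.

By using finitely many charts, (A1) covers compact analytic manifolds of parameters, such as spheres. Assumption (A3) concerns only the dependence on $\theta$. For example, suppose that an optical spectrum of bounded energy is read through Gaussian filters with random centre frequencies $\theta_j$ and a constant noise level. Then (A3) holds with $d=1$, whatever the encoding and the nonlinear propagation.

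\subsection{Capacities and the error operator}

For a target with $\|y\|=1$, the capacity $C(y,X)$ is one minus the smallest mean squared error of an output $\sum_jW_jX_j$. Write $a_j=a(\theta_j)$, and define the Gram matrix $G$ and the error operator $D$ by
\begin{equation}
G_{ij}=\langle a_i,a_j\rangle,\qquad D=\Bigl(I+\sum_{j=1}^Ka_ja_j^*\Bigr)^{-1}.
\end{equation}

\begin{proposition}
For every normalized target, $1-C(y,X)=\langle y,Dy\rangle$. The total capacity over any orthonormal basis is $\tr(I-D)$.
\end{proposition}

\begin{proof}
Set $c_j=\sigma(\theta_j)W_j$. By (A2), the mean squared error is $\|y-\sum_jc_ja_j\|^2+\sum_j|c_j|^2$. It is minimal at $c_j=\langle a_j,Dy\rangle$, where it equals $\langle y,Dy\rangle$. Summing over a basis gives the trace.
\end{proof}

\subsection{The self-consistent equation}

For a real number $n>0$, consider the equation
\begin{equation}
\Gamma_n^{-1}=I+n\int_Q\frac{a(\theta)a(\theta)^*}{1+\rho_n(\theta)}\,d\mu(\theta),
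\qquad
\rho_n(\theta)=\langle a(\theta),\Gamma_na(\theta)\rangle .
\label{eq:sc}
\end{equation}
One may read $\rho_n(\theta)$ as the part of the signal of a new readout that $n$ earlier readouts leave unexplained, in units of the noise.

\begin{proposition}
\label{prop:sc}
Equation \eqref{eq:sc} has a unique solution with $0\preceq\Gamma_n\preceq I$, and this solution can be found by iteration. It decreases with $n$, satisfies $\Gamma_n\succeq(1+nS)^{-1}I$, and obeys
\begin{equation}
n\int_Q\frac{\Gamma_n^{1/2}aa^*\Gamma_n^{1/2}}{1+\rho_n}\,d\mu=I-\Gamma_n .
\label{eq:iso}
\end{equation}
\end{proposition}

\begin{proof}
For $0\preceq\Gamma\preceq I$, let $\Phi(\Gamma)$ be the inverse of the right-hand side of \eqref{eq:sc} computed with $\Gamma$. Then $(1+nS)^{-1}I\preceq\Phi(\Gamma)\preceq I$. Put $\vartheta=S/(1+S)$. If $\Gamma\preceq(1+x)\Gamma'$ with $x\ge0$, then
\[
1+\langle a,\Gamma a\rangle\le(1+\vartheta x)(1+\langle a,\Gamma'a\rangle),
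\]
and hence $\Phi(\Gamma)\preceq(1+\vartheta x)\Phi(\Gamma')$. Any two values of $\Phi$ are related in this way with $x=nS$. The iterates therefore converge in norm to a fixed point that does not depend on the starting point.

The case $x=0$ shows that $\Phi$ preserves order. Since $\Phi$ also decreases with $n$, so does its fixed point. Multiplying \eqref{eq:sc} on both sides by $\Gamma_n^{1/2}$ gives \eqref{eq:iso}.
\end{proof}

Taking the trace of \eqref{eq:iso} gives $\tr(I-\Gamma_n)=n\int\rho_n/(1+\rho_n)\,d\mu<n$. The predicted capacities thus satisfy the strict sum rule proved for noisy systems in \cite{source}.

\section{Capacity to reconstruct an arbitrary target}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume \textup{(A1)--(A3)}. There is a constant $c_1$, depending only on $Q$, $M$ and $r$, with the following property. Let $K\ge3$ and $0<\epsilon,\gamma\le1/2$, and put
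\begin{equation}
K_\pm=(1\pm\epsilon)K,\qquad
\Lambda=c_1\left[\frac{\log^2K}{\epsilon}+\frac{\log(1+S)}{\log K}\,\log\frac{\log K}{\epsilon\gamma}\right].
\label{eq:Lambda}
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-\gamma$, all normalized targets $y$ satisfy
\[
1-C(y,X)\le e^{\Lambda}\langle y,\Gamma_{K_-}y\rangle .
\]
\item[(b)] For each fixed normalized target $y$, with probability at least $1-\gamma$,
\[
1-C(y,X)\ge e^{-\Lambda}\langle y,\Gamma_{K_+}y\rangle .
\]
\item[(c)] With probability at least $1-\gamma$, we have $I+G\succeq e^{-\Lambda}\diag\bigl(1+\rho_{K_+}(\theta_j)\bigr)$.
\end{enumerate}
\end{theorem}

Before turning to the proof, we comment on the statement.

(i) The constant does not depend on the response $a$, the input dimension or the target. All three may change with $K$.

(ii) The error $1-C$ lies between $(1+KS)^{-1}$ and $1$, so the natural scale of its logarithm is $\kappa$. For fixed $\epsilon$ and $\gamma$, we have $\Lambda=o(\kappa)$ when $K\to\infty$ and $\kappa\gg\log^2K$. Suppose that along such a sequence $-\kappa^{-1}\log\langle y,\Gamma_{xK}y\rangle$ converges to a function $e(x)$ that is continuous at $x=1$. Then $-\kappa^{-1}\log(1-C(y,X))$ converges to $e(1)$ in probability. This limit is what we call the error exponent.

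(iii) The change from $K_-$ to $K_+$ is harmless for most $K$. For a fixed response and target, $-\log\langle y,\Gamma_ny\rangle$ increases with $n$ and lies in $[0,\kappa+\log n]$ for $n\ge1$. Its increment from $K_-$ to $K_+$, averaged over $K\in[K_1,2K_1]$ with $K_1\ge1/\epsilon$, is therefore $O(\epsilon(\kappa+\log K_1))$.

The proof compares the logarithm of the actual unexplained signal, as a function of $\theta$, with the logarithm of the predicted one. Section~\ref{sec:analytic} establishes three properties of such functions. Section~\ref{sec:proof} shows that the set where the two differ substantially has measure less than $1/K$, and deduces the theorem.

\section{Effect of analyticity}
\label{sec:analytic}

We call \emph{potential} any smooth plurisubharmonic function $v:\Omega\to[0,\kappa]$. Plurisubharmonic means subharmonic on every complex line. If $0\preceq B\preceq I$, then $\log(1+\langle a,Ba\rangle)$ is a potential, since it is the logarithm of the squared norm of the holomorphic map $(1,B^{1/2}a)$.

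Let $v^\delta(z)$ be the average of $v$ over the polydisc of radius $\delta$ centred at $z$. Where it is defined, $v^\delta$ is plurisubharmonic, satisfies $v\le v^\delta\le\kappa$, and has Lipschitz constant $O(\kappa/\delta)$.

\subsection{Oscillation on small scales}

The next estimates are elementary. Related local inequalities can be found in \cite{brudnyi}.

\begin{proposition}
\label{prop:osc}
Let $v$ be a potential. For small $\delta$, and for every cube $Q'\subset Q$ of small side $h$ with edges parallel to the axes,
\begin{align}
\int_Q(v^\delta-v)\,d\mu&=O(\kappa\delta),\label{eq:smooth}\\
\frac1{|Q'|^2}\int_{Q'}\int_{Q'}|v(x)-v(x')|\,dx\,dx'&=O\Bigl(\frac{\kappa}{\log(1/h)}\Bigr).\label{eq:osc}
\end{align}
\end{proposition}

\begin{proof}
In \eqref{eq:smooth} we average over one coordinate at a time, and in \eqref{eq:osc} we change one coordinate at a time. Partial averages remain subharmonic in the other variables and take values in $[0,\kappa]$. It is therefore enough to treat a subharmonic function $v$ of one variable, with values in $[0,\kappa]$, on a disc $B(x_0,3r_1)$. Here $x_0$ is real and $r_1=r/(4\sqrt d)$.

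By Jensen's formula, the Riesz measure $\omega=\Delta v/2\pi$ satisfies
\begin{equation}
\omega(B(x_0,t))\le\frac{\kappa}{\log(3r_1/t)},\qquad 0<t<3r_1 .
\label{eq:jensen}
\end{equation}
On $B(x_0,2r_1)$ write
\[
v(z)=\int_{B(x_0,2r_1)}\log|z-\zeta|\,d\omega(\zeta)+H(z).
\]
The function $H$ is harmonic with $L^1$ norm $O(\kappa)$, so its gradient is $O(\kappa)$ on $B(x_0,r_1)$.

For real $x\in B(x_0,r_1)$ we have $v^\delta(x)-v(x)\le\int\log^+(\delta/|x-\zeta|)\,d\omega(\zeta)$. Since $\int_{\mathbb R}\log^+(\delta/|x-\zeta|)\,dx\le2\delta$, this proves \eqref{eq:smooth}.

Now let $x,x'$ be uniform on the interval of length $h$ centred at $x_0$. The mean of $\bigl|\log|x-\zeta|-\log|x'-\zeta|\bigr|$ is $O(1)$ for every $\zeta$, and it is $O(\sqrt h)$ when $|\zeta-x_0|\ge\sqrt h$. Using \eqref{eq:jensen} with $t=\sqrt h$ and with $t=2r_1$ gives \eqref{eq:osc}.
\end{proof}

The argument of John and Nirenberg \cite{jn} turns \eqref{eq:osc} into rapid decay of small level sets.

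\begin{proposition}
\label{prop:tail}
Let $K$ be large, and let $v,w$ be potentials with $\mu\{v-w>t\}\le K^{-1/2}$. There is a constant $c_2$ such that, for all $x\ge1$,
\[
\mu\Bigl\{v-w>t+\frac{c_2\kappa x}{\log K}\Bigr\}\le e^{-x}\mu\{v-w>t\}.
\]
\end{proposition}

\begin{proof}
Let $A_t=\{v-w>t\}\subset Q$. Let $h$ be the smallest dyadic length with $h^d\ge2MK^{-1/2}$. Then $A_t$ occupies at most half of each dyadic cube of side $h$.

Among the dyadic cubes of side at most $h$, take the maximal ones in which $A_t$ occupies a fraction greater than $2^{-d-1}$. They have disjoint interiors, cover $A_t$ up to a null set, and have total volume at most $2^{d+1}|A_t|$. By maximality, $A_t$ occupies at most half of each of them.

In such a cube $Q'$, the values of $v-w$ on $A_{t+s}$ and outside $A_t$ differ by more than $s$. Applying \eqref{eq:osc} to $v$ and $w$ gives
\[
\frac s2\,\frac{|Q'\cap A_{t+s}|}{|Q'|}=O\Bigl(\frac\kappa{\log K}\Bigr).
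\]
Summing over the cubes, we get $|A_{t+s}|\le|A_t|/e$ for some $s=O(\kappa/\log K)$. We iterate this bound. Passing back from Lebesgue measure to $\mu$ costs a factor $M^2$, which is absorbed into $c_2$.
\end{proof}

\subsection{A decreasing sequence of potentials has few jumps}

We use three standard facts about the operator $(dd^c\,\cdot)^d$, which assigns a positive measure to each continuous plurisubharmonic function on a ball $\mathcal B\subset\mathbb C^d$ \cite{bt}.

\begin{enumerate}
\item[(P1)] If $w\ge w'$ near $\partial\mathcal B$, then $\int_{\{w<w'\}}(dd^cw')^d\le\int_{\{w<w'\}}(dd^cw)^d$.
\item[(P2)] We have $(dd^c(w+w'))^d\ge(dd^cw')^d$. The measure $(dd^c\log^+(|z-x|/\varrho))^d$ is carried by the sphere $|z-x|=\varrho$, and its mass is a positive constant.
\item[(P3)] For functions that coincide near $\partial\mathcal B$, the relative energy
\[
\mathcal E(w,w')=\sum_{k=0}^d\int_{\mathcal B}(w-w')(dd^cw)^k\wedge(dd^cw')^{d-k}
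\]
satisfies $\mathcal E(w,w')+\mathcal E(w',w'')=\mathcal E(w,w'')$. This follows by integration by parts, see also \cite{bb}.
\end{enumerate}

\begin{proposition}
\label{prop:jumps}
Let $v_0\ge v_1\ge\cdots$ be potentials, and let $\eta,\delta$ be small. The number of indices $i$ with $\max_Q(v_{i-1}^\delta-v_i^\delta)>\eta\kappa$ is
\[
O\Bigl(\eta^{-d-1}\log^d\frac1{\eta\delta}\Bigr).
\]
\end{proposition}

The dependence on $\delta$ is only logarithmic, which will allow us to take $\delta=K^{-2}$. The use of (P1) below follows Ko{\l}odziej \cite{kolodziej}.

\begin{proof}
We may rescale so that $\kappa=1$. Cover $Q$ by $O(1)$ balls $B(x_0,r/8)$ with $x_0\in Q$. It suffices to count the jumps that occur in one of them.

On $\mathcal B=B(x_0,r/2)$ put
\[
w_i=\max\bigl(v_i^\delta,\;16|z-x_0|^2/r^2-1\bigr).
\]
These functions decrease with $i$, coincide near $\partial\mathcal B$, and equal $v_i^\delta$ on $B(x_0,r/4)$. They lie between the two functions obtained by replacing $v_i^\delta$ with $0$ and with $1$. Since $\mathcal E(w,w')\ge0$ when $w\ge w'$, (P3) gives
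\begin{equation}
\sum_i\mathcal E(w_{i-1},w_i)=O(1).
\label{eq:budget}
\end{equation}

Suppose that $w_{i-1}(x)-w_i(x)>\eta$ at a point $x\in B(x_0,r/8)$. By the Lipschitz bound, $w_{i-1}-w_i>\eta/2$ on the closed ball of radius $\varrho=c\eta\delta$ around $x$, where $c$ is a small constant. The function $g=\log^+(|z-x|/\varrho)/\log(r/\varrho)$ takes values in $[0,1]$ on $\mathcal B$. Hence the set
\[
U=\{w_i<w_{i-1}+\eta g/4-\eta/2\}
\]
contains that closed ball, and $w_{i-1}-w_i>\eta/4$ on $U$. By (P1) and (P2),
\[
\mathcal E(w_{i-1},w_i)\ge\frac\eta4\int_U(dd^cw_i)^d
\ge\Bigl(\frac\eta4\Bigr)^{d+1}\int_U(dd^cg)^d
\ge\frac{c'\eta^{d+1}}{\log^d(r/\varrho)}
\]
for a constant $c'>0$. Comparison with \eqref{eq:budget} finishes the proof.
\end{proof}

\section{Finite number of readouts}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. We may assume that $K$ is large and that
\begin{equation}
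\epsilon\gamma\ge K^{-1/(12d+20)}.
\label{eq:range}
\end{equation}
Otherwise a large $c_1$ gives $e^\Lambda\ge1+KS$, and the three statements follow from $(1+KS)^{-1}I\preceq D\preceq I$, $G\succeq0$ and Proposition~\ref{prop:sc}. Set
\begin{equation}
L=\frac{\log K}\epsilon,\qquad
\eta=\frac{\epsilon}{\log^2K},\qquad
\delta=K^{-2},\qquad
\tau=2\eta\kappa+5\log K .
\end{equation}
By \eqref{eq:smooth} and Markov's inequality, every potential satisfies
\begin{equation}
\mu\{v^\delta>v+\eta\kappa\}\le1/K .
\label{eq:exception}
\end{equation}

\subsection{Removing one readout}
\label{sec:loo}

Extend the parameters to an infinite independent sequence. Fix a deterministic operator $B$ with $\|B\|\le1$, and put $b=Ba$ and $b_j=b(\theta_j)$. For $f\in\mathcal H$ write $f[\theta]=\langle b(\theta),f\rangle$. Define
\[
R_n=\Bigl(I+\sum_{j\le n}b_jb_j^*\Bigr)^{-1},\qquad v_n=\log(1+\langle b,R_nb\rangle).
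\]
Let $R_n^{(j)}$ and $v_n^{(j)}$ be the same objects with the $j$th term omitted. They are independent of $\theta_j$. The potentials $v_n$ decrease with $n$, and $v_n^{(j)}\ge v_n$.

For a given $n$, we call an index $j\le n$ \emph{stable} if $(v_n^{(j)})^\delta\le v_n^\delta+\eta\kappa$ on $Q$.

\begin{proposition}
\label{prop:stable}
Every interval of length $\epsilon K/2$ in $[1,2K]$ contains an integer $n$ for which the expected number of unstable indices is at most $L^{3d+3}$.
\end{proposition}

\begin{proof}
By exchangeability, this expectation is $n$ times the probability that $\max_Q(v_{n-1}^\delta-v_n^\delta)>\eta\kappa$. By Proposition~\ref{prop:jumps}, these probabilities sum over $n$ to $O(\eta^{-d-1}\log^dK)$. The interval contains at least $\epsilon K/4$ integers. For one of them, the expectation is therefore $O(\epsilon^{-1}\eta^{-d-1}\log^dK)=O(L^{3d+2})$.
\end{proof}

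To each index we attach a number and a vector,
\begin{equation}
\beta_j=\langle b_j,R_n^{(j)}b_j\rangle,\qquad
f_j=\frac{R_n^{(j)}b_j}{\sqrt{1+\beta_j}}=\sqrt{1+\beta_j}\,R_nb_j .
\label{eq:fj}
\end{equation}
The last equality is the Sherman--Morrison formula. Note that $\log(1+\beta_j)=v_n^{(j)}(\theta_j)$. Since $\langle f_j,(R_n^{(j)})^{-1}f_j\rangle=\beta_j/(1+\beta_j)\le1$, we have
\begin{equation}
\|f_j\|\le1,\qquad
|f_j[\theta_i]|\le1\quad(i\le n,\ i\ne j),\qquad
f_j[\theta_j]\ge\sqrt{1+\beta_j}-1 .
\label{eq:values}
\end{equation}
The Cauchy--Schwarz inequality gives $|f_j[\theta]|^2\le\langle b(\theta),R_n^{(j)}b(\theta)\rangle$. Thus, for stable $j$,
\begin{equation}
|f_j[\theta]|^2\le\exp\bigl(v_n^\delta(\theta)+\eta\kappa\bigr)\qquad(\theta\in Q).
\label{eq:envelope}
\end{equation}
Stability is needed only for this bound, which is the same for all stable indices.

Both halves of the proof lead to a recursion of the following kind.

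\begin{proposition}
\label{prop:iterate}
Let $v,w$ be random potentials, and let $m(t)=E[\mu\{v-w>t\}]$. Suppose that
\begin{equation}
m(t+\tau)\le(1-\epsilon/3)\,m(t)+L^{3d+4}/K\qquad\text{for all }t\ge0.
\label{eq:rec}
\end{equation}
Then $\mu\{v-w>t_*\}\le\gamma/(2K)$ with probability at least $1-\gamma/2$, where $t_*\ge0$ is deterministic and
\[
t_*=O\Bigl(\frac{\log^2K}\epsilon+\frac\kappa{\log K}\log\frac L\gamma\Bigr).
\]
\end{proposition}

\begin{proof}
Let $t_0=\lceil3L\rceil\tau=O(\kappa/\log K+\epsilon^{-1}\log^2K)$. Iterating \eqref{eq:rec} from $m(0)\le1$ gives
\[
m(t_0)\le\frac1K+\frac{3L^{3d+4}}{\epsilon K}\le\frac{L^{3d+5}}K .
\]
By Markov's inequality, $\mu\{v-w>t_0\}\le2L^{3d+5}/(\gamma K)$ with probability at least $1-\gamma/2$. By \eqref{eq:range}, this bound is at most $K^{-1/2}$. We conclude by applying Proposition~\ref{prop:tail} with $e^x=4L^{3d+5}/\gamma^2$.
\end{proof}

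\subsection{Upper bound on the error}

Consider the region where the system leaves much more signal unexplained than predicted. Each stable readout in this region yields an independent function concentrated on a slightly larger region. Equation \eqref{eq:sc} allows only $K_-$ such functions per unit of measure, while there are about $K$ readouts per unit of measure. This forces the region to shrink geometrically as the discrepancy increases.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $B=I$, and choose $n\in[(1-\epsilon/2)K,K]$ by Proposition~\ref{prop:stable}. Put $\Gamma=\Gamma_{K_-}$ and $w=\log(1+\langle a,\Gamma a\rangle)$. We use the two norms
\begin{align}
\|f\|_\Gamma^2&=\langle f,\Gamma^{-1}f\rangle=\|f\|^2+K_-\int|f[\theta]|^2e^{-w}\,d\mu,\label{eq:Gnorm}\\
\|f\|_*^2&=\|f\|^2+\int|f[\theta]|^2e^{-v_n^\delta}\,d\mu .
\end{align}
Bessel's inequality shows that every family $(g_k)$ orthonormal for $\|\cdot\|_\Gamma$ satisfies
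\begin{equation}
\sum_k|g_k[\theta]|^2\le\langle a(\theta),\Gamma a(\theta)\rangle\le e^{w(\theta)} .
\label{eq:bessel}
\end{equation}

Fix $t\ge0$. Let $J$ be the set of stable indices with $v_n^{(j)}(\theta_j)-w(\theta_j)>t+\tau$, and let $V$ be the span of the $f_j$ with $j\in J$. Consider $f=\sum_{j\in J}c_jf_j$, scaled so that $\max_j|c_j|=|c_i|=1$. Since $1+\beta_i\ge K^5$, \eqref{eq:values} gives
\[
|f[\theta_i]|\ge\sqrt{1+\beta_i}-K\ge\tfrac12\sqrt{1+\beta_i}.
\]
By \eqref{eq:bessel}, it follows that $\|f\|_\Gamma^2\ge e^{t+\tau}/4$. On the other hand, \eqref{eq:values} and \eqref{eq:envelope} give $\|f\|_*^2\le2K^2e^{\eta\kappa}$. Therefore $\dim V=|J|$, and
\[
\|f\|_*^2\le8K^2e^{\eta\kappa-t-\tau}\|f\|_\Gamma^2\qquad(f\in V).
\]

Let $U=\{v_n^\delta-w>t+\eta\kappa\}\subset Q$. For $f\in V$,
\[
\|f\|^2+K_-\int_{Q\setminus U}|f[\theta]|^2e^{-w}\,d\mu\le Ke^{t+\eta\kappa}\|f\|_*^2\le\frac1K\|f\|_\Gamma^2 .
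\]
Sum \eqref{eq:Gnorm} over a basis of $V$ that is orthonormal for $\|\cdot\|_\Gamma$. Using \eqref{eq:bessel} on $U$, and then \eqref{eq:exception}, we obtain
\begin{equation}
|J|\le|J|/K+K_-\mu(U)\le K_-\mu\{v_n-w>t\}+2 .
\label{eq:count1}
\end{equation}

Let $m(t)=E[\mu\{v_n-w>t\}]$. Since $\theta_j$ is independent of $v_n^{(j)}$, the event $v_n^{(j)}(\theta_j)-w(\theta_j)>t+\tau$ has probability $E[\mu\{v_{n-1}-w>t+\tau\}]\ge m(t+\tau)$. Taking expectations in \eqref{eq:count1} gives
\[
n\,m(t+\tau)\le K_-m(t)+L^{3d+3}+2 .
\]
As $K_-/n\le1-\epsilon/2$, this implies \eqref{eq:rec}. By Proposition~\ref{prop:iterate}, we have $K_-\mu\{v_n-w>t_*\}\le1/2$ with probability at least $1-\gamma$.

On this event, take any $f\in\mathcal H$ and split the integral in \eqref{eq:Gnorm}. Where $v_n-w>t_*$ we use \eqref{eq:bessel}. Elsewhere we use $|f[\theta]|^2\le e^{v_n(\theta)}\langle f,R_n^{-1}f\rangle$. This gives
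\[
\|f\|_\Gamma^2\le\tfrac12\|f\|_\Gamma^2+(1+Ke^{t_*})\langle f,R_n^{-1}f\rangle .
\]
Hence $\Gamma^{-1}\preceq4Ke^{t_*}R_n^{-1}$. Since $n\le K$, we conclude that $D\preceq R_n\preceq4Ke^{t_*}\Gamma\preceq e^\Lambda\Gamma$.
\end{proof}

\subsection{Lower bound on the error}

The count now runs in the other direction. In a region where much less signal is unexplained than predicted, all responses lie close to the span of the readouts in a slightly larger region. Equation \eqref{eq:sc} requires $K_+$ dimensions per unit of measure for this, which is more than the readouts provide.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Put $\Gamma=\Gamma_{K_+}$ and $w=\log(1+\langle a,\Gamma a\rangle)$. Define
\[
\hat y=\frac{\Gamma^{1/2}y}{\|\Gamma^{1/2}y\|},\qquad
B=(I-\hat y\hat y^*)\Gamma^{1/2},\qquad
\hat a=e^{-w/2}\,\Gamma^{1/2}a .
\]
We use Section~\ref{sec:loo} with this $B$, and choose $n\in[K,(1+\epsilon/2)K]$ by Proposition~\ref{prop:stable}. From the definitions and \eqref{eq:iso},
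\begin{equation}
\|b\|^2\le e^w,\qquad\|\hat a\|^2=1-e^{-w},\qquad K_+\int\hat a\hat a^*\,d\mu\preceq I .
\label{eq:subiso}
\end{equation}

Fix $t\ge0$. Let $J$ be the set of stable indices with $w(\theta_j)-v_n^{(j)}(\theta_j)\le t$. Let $Z$ be the span of $\hat y$ and of the $b_j$ with $j\le n$, $j\notin J$. Then $\dim Z\le n-|J|+1$. The identity $b=R_n^{-1}R_nb$ and \eqref{eq:fj} give
\[
b(\theta)=R_nb(\theta)+\sum_{j\le n}\frac{\overline{f_j[\theta]}}{\sqrt{1+\beta_j}}\,b_j .
\]
The first term has squared norm at most $e^{v_n(\theta)}$. For $j\in J$ we have $\|b_j\|^2\le e^t(1+\beta_j)$, and \eqref{eq:envelope} applies. The remaining terms lie in $Z$, as does $\Gamma^{1/2}a-b$. Consequently
\[
\dist(\hat a(\theta),Z)^2\le4K^2\exp\bigl(t+\eta\kappa+v_n^\delta(\theta)-w(\theta)\bigr).
\]

Let $U\subset Q$ be the set where $w-v_n>t+\tau$ and $v_n^\delta\le v_n+\eta\kappa$. On $U$, the last bound is at most $4K^{-3}$, and $\|\hat a\|^2\ge1-K^{-5}$. The projection of $\hat a$ onto $Z$ therefore has squared norm at least $1-1/K_+$ there. Taking the trace over $Z$ in \eqref{eq:subiso} gives $(K_+-1)\mu(U)\le\dim Z$. Together with \eqref{eq:exception}, this yields
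\begin{equation}
K_+\mu\{w-v_n>t+\tau\}\le n-|J|+4 .
\label{eq:count2}
\end{equation}

Let $m(t)=E[\mu\{w-v_n>t\}]$. The event $w(\theta_j)-v_n^{(j)}(\theta_j)>t$ has probability $E[\mu\{w-v_{n-1}>t\}]\le m(t)$. Taking expectations in \eqref{eq:count2} gives
\[
K_+m(t+\tau)\le n\,m(t)+L^{3d+3}+4 .
\]
Since $n/K_+\le1-\epsilon/3$, Proposition~\ref{prop:iterate} applies. Hence $\mu\{w-v_n>t_*\}\le\gamma/(2K)$ with probability at least $1-\gamma/2$.

From now on we keep only the first $K$ readouts, and $\beta_j$ refers to them. Let $A_j=\{w-v_K^{(j)}>t_*\}$. Since $v_K^{(j)}\ge v_n$, on the event just obtained every $A_j$ has measure at most $\gamma/(2K)$. The set $A_j$ is independent of $\theta_j$. Therefore the probability that both $\mu(A_j)\le\gamma/(2K)$ and $\theta_j\in A_j$ is at most $\gamma/(2K)$. By a union bound, with probability at least $1-\gamma$,
\begin{equation}
1+\beta_j\ge e^{w(\theta_j)-t_*}\qquad\text{for all }j\le K .
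\label{eq:all}
\end{equation}

Let $G'_{ij}=\langle b_i,b_j\rangle$. The positive matrix $(I+G')^{-1}=I-(\langle b_i,R_Kb_j\rangle)_{ij}$ has diagonal entries $1/(1+\beta_j)$. A positive $K\times K$ matrix is bounded by $K$ times its diagonal part, so \eqref{eq:all} gives
\begin{equation}
(I+G')^{-1}\preceq Ke^{t_*}\diag\bigl(e^{-w(\theta_j)}\bigr).
\label{eq:gram}
\end{equation}
As $G'\preceq G$, this proves (c).

For (b), put $g_j=\langle\Gamma^{1/2}a_j,\hat y\rangle$, so that $|g_j|^2\le e^{w(\theta_j)}$. Define
\[
c=(I+G')^{-1}g,\qquad f=\Gamma^{1/2}\Bigl(\hat y-\sum_jc_jb_j\Bigr).
\]
Each $b_j$ is orthogonal to $\hat y$. It follows that
\[
|\langle y,f\rangle|^2=\langle y,\Gamma y\rangle,\qquad
\|f\|^2\le1+c^*G'c,\qquad
\langle a_j,f\rangle=g_j-(G'c)_j=c_j .
\]
Using \eqref{eq:gram}, we get
\[
\langle f,D^{-1}f\rangle\le1+g^*(I+G')^{-1}g\le2K^2e^{t_*}\le e^\Lambda .
\]
Finally, the Cauchy--Schwarz inequality gives $\langle y,\Gamma y\rangle=|\langle y,f\rangle|^2\le e^\Lambda\langle y,Dy\rangle$.
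\end{proof}

\section{Applications and examples}

\subsection{Total capacity}

\begin{proposition}
Assume \textup{(A1)--(A3)}, and let $\varphi(x)=x/(1+x)$. In the notation of Theorem~\ref{thm:main}, a system with $K+1$ readouts satisfies
\[
\int\varphi(e^{-\Lambda}\rho_{K_+})\,d\mu-\gamma
\;\le\;\frac1{K+1}\,E\Bigl[\sum_lC(y_l,X)\Bigr]
\;\le\;\int\varphi(e^{\Lambda}\rho_{K_-})\,d\mu+\gamma .
\]
\end{proposition}

\begin{proof}
Take $B=I$ and $n=K+1$ in \eqref{eq:fj}. The total capacity is
\[
\tr(I-R_n)=\sum_j\langle a_j,R_na_j\rangle=\sum_j\varphi(\beta_j).
\]
Each term has expectation $\int E[\varphi(\langle a(\theta),Da(\theta)\rangle)]\,d\mu(\theta)$, where $D$ is the error operator of $K$ readouts. For each $\theta$ with $a(\theta)\ne0$, apply Theorem~\ref{thm:main} to the target $a(\theta)/\|a(\theta)\|$.
\end{proof}

Up to the stated tolerances, the fraction of the maximum capacity that is attained is thus the fraction of parameters whose predicted unexplained signal exceeds the noise.

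\subsection{Homogeneous systems}

Let the response $F$ be fixed, holomorphic and bounded on $\Omega$, and let the noise variance $\sigma^2$ be the same for all readouts. Let $\xi_1\ge\xi_2\ge\cdots$ be the nonzero eigenvalues of the kernel operator $T=\int FF^*\,d\mu$, with eigenfunctions $y_l$.

We call the system \emph{homogeneous} if $\langle F(\theta),(\lambda+T)^{-1}F(\theta)\rangle$ does not depend on $\theta$, for every $\lambda>0$. This holds when unitary symmetries that preserve the law of the response act transitively on the responses. Neurons with weights uniform on a sphere and rotation-invariant inputs are an example.

Substitution in \eqref{eq:sc} shows that, for a homogeneous system with $\sigma>0$,
\begin{equation}
\Gamma_n=\lambda(\lambda+T)^{-1},\qquad\text{where}\qquad
n=\frac{\sigma^2}\lambda+\sum_l\frac{\xi_l}{\xi_l+\lambda},
\label{eq:scalar}
\end{equation}
and that $1+\rho_n=n\lambda/\sigma^2$. Equation \eqref{eq:scalar} is the scalar equation of \cite{sollich,simon}.

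\begin{proposition}
\label{prop:homog}
Consider a homogeneous system as above, with parameters satisfying \textup{(A1)} and with $\log(1/\xi_l)\sim c\,l^\alpha$ for some $c,\alpha>0$. Let the noise be as in \textup{(A2)}, with a variance $\sigma^2\in[0,1]$ that may depend on $K$ and may vanish. Put $\lambda_K=\max(\xi_K,\sigma^2)$. For every deterministic sequence of normalized targets $y$,
\begin{equation}
\log\bigl(1-C(y,X)\bigr)=\log\bigl\langle y,\lambda_K(\lambda_K+T)^{-1}y\bigr\rangle+o(K^\alpha)
\label{eq:homog}
\end{equation}
in probability as $K\to\infty$. The inequality $\le$ holds uniformly over all normalized targets.
\end{proposition}

\begin{proof}
Fix small $\epsilon$ and $\gamma$. Suppose first that $\sigma^2\ge\xi_K^4$. Then $\kappa=O(K^\alpha)$ and $\Lambda=o(K^\alpha)$.

The sum in \eqref{eq:scalar} is asymptotic to $(c^{-1}\log(1/\lambda))^{1/\alpha}$ as $\lambda\to0$. For $n=K_\pm$, the solution therefore satisfies $\log\lambda\ge-cn^\alpha(1+o(1))$, as well as $\lambda\ge\sigma^2/n$. Conversely, for a large constant $c'$, the right-hand side of the equation for $n$ is less than $K_-$ at $\lambda=\lambda_K\exp(c'\epsilon K^\alpha)$. Hence
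\[
\log\lambda=\log\lambda_K+O(\epsilon K^\alpha).
\]
Multiplying $\lambda$ by a factor changes $\lambda(\lambda+T)^{-1}$ by at most that factor. The claim now follows from Theorem~\ref{thm:main} on letting $\epsilon,\gamma\to0$.

Now let $\sigma^2<\sigma_0^2=\xi_K^4$. Write $D_\sigma$ for the error operator at noise $\sigma$, so that $D_0$ is the projector onto the orthogonal complement of the noiseless readouts. With $G$ computed at noise $\sigma_0$,
\[
D_{\sigma_0}-\|(I+G)^{-1}\|\,I\preceq D_0\preceq D_\sigma\preceq D_{\sigma_0}.
\]
Let $\lambda$ solve \eqref{eq:scalar} for $n=K_+$ at noise $\sigma_0$. For large $K$, parts (c) and (b) of Theorem~\ref{thm:main} give, with probability at least $1-2\gamma$,
\[
\|(I+G)^{-1}\|\le\frac{e^\Lambda\sigma_0^2}{K_+\lambda}\le\xi_K^2,
\qquad
\langle y,D_{\sigma_0}y\rangle\ge\frac{e^{-\Lambda}\lambda}{\lambda+\xi_1}\ge\xi_K^{3/2}.
\]
The errors at $\sigma$ and $\sigma_0$ then agree within a factor $2$, and the first case applies.
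\end{proof}

When $\sigma^2\le\xi_K$, Proposition~\ref{prop:homog} has two consequences.

First, the capacity profile is a step. For fixed $\epsilon$, with probability tending to one, every $y_l$ with $l\le(1-\epsilon)K$ has a capacity within $\exp(-c_\epsilon K^\alpha)$ of $1$, for some $c_\epsilon>0$. By the sum rule, all other basis functions share a capacity of at most $\epsilon K+O(1)$.

Second, random readouts are optimal in the exponent. Consider the targets $T^{1/2}h$ with $\|h\|\le1$. These are the superpositions $\int F(\theta)W(\theta)\,d\mu$ with $\int|W|^2d\mu\le1$. No choice of $K$ functions has a worst-case mean squared error below $\xi_{K+1}$ on this class, since some nonzero combination of $y_1,\dots,y_{K+1}$ is orthogonal to all of them. By \eqref{eq:homog}, $K$ random readouts achieve $\xi_K^{1+o(1)}$.

As an optical example, take inputs uniform on $[-1,1]^q$. Let each readout be the product of the normalized transmissions of $q$ cavities, whose phases are shifted by the inputs and by random detunings:
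\[
F(u;\theta)=\prod_{i=1}^q\frac{1-s^2}{1-2s\cos(\pi u_i-2\pi\theta_i)+s^2},\qquad0<s<1,
\]
with $\theta$ uniform on $[0,1]^q$. This system is homogeneous. Its eigenfunctions are $e^{i\pi k\cdot u}$, $k\in\mathbb Z^q$, with eigenvalues $s^{2|k|_1}$, so $\log(1/\xi_l)\sim(q!\,l)^{1/q}\log(1/s)$. In every fixed input dimension, the Fourier capacities therefore satisfy
\[
1-C(e^{i\pi k\cdot u},X)=s^{\,2(k_*-|k|_1)_++o(K^{1/q})},
\qquad
k_*=\min\Bigl\{\frac{(q!\,K)^{1/q}}2,\ \frac{\log\sigma}{\log s}\Bigr\}.
\]

\subsection{Finite number of training samples}

Readouts and samples can exchange roles. Suppose that the noiseless real readout vector $X(u)$ is analytic in $u\in[-1,1]^q$, and that $N$ training inputs $u(n)$ are drawn independently and uniformly. Let the target be $\sum_iW_iX_i$ with independent standard Gaussian weights, and let the labels carry independent Gaussian noise of variance $\sigma^2>0$. The posterior covariance of the weights is
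\[
D=\Bigl(I+\sigma^{-2}\sum_{n=1}^NX(u(n))X(u(n))^\top\Bigr)^{-1},
\]
and the optimal mean squared error at a test input $u$ is $\langle X(u),DX(u)\rangle$. Theorem~\ref{thm:main} applies with $a=X/\sigma$ and with $N$ in place of $K$. This is the setting of the approximation in \cite{malzahn}, which is therefore correct for analytic readouts within the tolerances \eqref{eq:Lambda}.

\subsection{Limits of the prediction}

In both examples below, $\theta$ is uniform on $[0,1]$, $\sigma=1$, and the $y_l$ are orthonormal.

\paragraph{Smoothness is not enough.}
Let $K\ge8$ be a multiple of $4$. Let $\chi$ be a smooth function supported in $(0,1)$, with values in $[0,1]$, that equals $1$ on a set of measure $3/4$. Put
\[
a(\theta)=\sqrt S\sum_{l=0}^{K/4-1}\chi(K\theta/4-l)\,y_l .
\]
On the span of these $y_l$, the operator $\Gamma_{K_-}$ is a scalar $x$. Since $K_-\ge K/2$, \eqref{eq:iso} gives $\frac32\,Sx/(1+Sx)\le1$, so the predicted error is $x\le2/S$. However, with probability $(1-4/K)^K\ge2^{-8}$, no parameter falls in $[0,4/K]$. In that case the error for $y_0$ equals $1$.

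\paragraph{Fluctuations, and failure of the scalar equation.}
Take $r=1$ and
\[
a(\theta)=K^{2m}\Bigl(y_0+\sum_{l=1}^{2K}\theta^{m+l-1}y_l\Bigr).
\]
Fix $K\ge3$ and let the integer $m$ tend to infinity. For large $m$ we can take $4m\log K\le\kappa\le6m\log K$. Minimizing $\langle f,D^{-1}f\rangle$ subject to $\langle y_0,f\rangle=1$ gives
\[
\frac1{1-C(y_0,X)}=\min_P\Bigl[1+|P|^2+K^{4m}\sum_j|1+\theta_j^mP(\theta_j)|^2\Bigr].
\]
Here $P$ is a polynomial of degree less than $2K$, and $|P|$ is the Euclidean norm of its coefficients.

Let $\theta_*=\min_j\theta_j$. Interpolating the values $-\theta_j^{-m}$ bounds the minimum by $\theta_*^{-2m}$ times a factor independent of $m$. Conversely, either $|P(\theta_*)|\ge\theta_*^{-m}/2$, so that $|P|^2\ge\theta_*^{-2m}/(8K)$, or the last term is at least $K^{4m}/4$. Hence, almost surely on the event $\theta_*\ge K^{-2}$,
\[
\frac1m\log\bigl(1-C(y_0,X)\bigr)\longrightarrow2\log\theta_* .
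\]
For large $K$, the variable $K\theta_*$ is approximately exponential. The logarithm of the error thus fluctuates on the scale $m\asymp\kappa/\log K$, and no deterministic number predicts it more precisely.

For large $K$ and then large $m$, the same limit shows that the error is below $S^{-1/4}$ with high probability. Now apply the scalar equation \eqref{eq:scalar} to this system, with any $n\le2K$. It gives $\lambda\ge\xi_{2K+1}/(2K)$. The matrix $K^{-4m}T$ is nonsingular, and its entries are bounded rational functions of $m$. The ratio $\xi_{2K+1}/\xi_1$ is therefore bounded below by a power of $1/m$. The scalar prediction is at least $\lambda/(\lambda+\xi_1)=S^{-o(1)}$, and so it is wrong by a power of $S$.

\section{Conclusion}

We have shown that one deterministic equation gives the error of each task, on a logarithmic scale, for stationary systems with random analytic readouts and uncorrelated noise. The tolerances are a small relative change in the number of readouts and the factor $e^\Lambda$. The equation involves only the physical response and the distribution of the hidden parameters. For homogeneous systems with a stretched-exponential spectrum and sufficiently low noise, it yields a sharp capacity profile and shows that random readouts attain the optimal worst-case exponent.

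The result is useful at low noise and large $K$. It does not resolve an individual capacity of intermediate size, and its relative accuracy improves slowly with $K$. It also does not cover regularly spaced readouts, such as the spectral bins used in \cite{source}, or noise that is correlated between readouts. How accurate \eqref{eq:sc} is at the sizes and noise levels of present experiments remains to be tested.

\end{document}
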